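# Data-Dependent Best-of-Both-Worlds Bounds for Linear Contextual Bandits without a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed linear contextual bandits whose $d$-dimensional contexts come from an arbitrary distribution that the learner neither knows nor can sample. We give one polynomial-time algorithm with regret $\tilde O(\sqrt{dK\min\{L^*,\bar\Lambda\}})$ in the adversarial regime, where $L^*$ is the loss of the best policy and $\bar\Lambda$ is a cumulative variance. In the stochastic regime with gap $\Delta_{\min}$ and corruption $C$, its regret is $\tilde O(dK/\Delta_{\min}+\sqrt{CdK/\Delta_{\min}})$. Both bounds hold up to an additive $\mathrm{poly}(dK,\ln T)$. The first-order, second-order and gap-dependent terms are optimal up to logarithms. They improve those of Kuroki et al. (2024) by $\sqrt{dK}$ in the adversarial regime and by $dK$ in the stochastic regime, and they need neither log-concavity nor known covariance matrices.

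## 1 INTRODUCTION

In the linear contextual bandit model of Neu and Olkhovskaya (2020), contexts are i.i.d. and each arm has a linear loss that may change in every round. The minimax regret is $\tilde\Theta(\sqrt{dKT})$, and there are two standard ways to do better on easy instances. Data-dependent bounds replace $T$ by the optimal loss $L^*$, or by the squared error $\Lambda^*$ of a loss predictor. Best-of-both-worlds (BoBW) bounds become polylogarithmic in $T$ when the losses are stochastic.

Kuroki et al. (2024) obtained both at once. Their Theorem 1 gives $\tilde O(dK\sqrt{\Lambda^*})$ and $\tilde O((dK)^2/\Delta_{\min})$, assuming log-concave contexts and known covariance matrices. They ask for an efficient data-dependent algorithm without this knowledge. Van Erven et al. (2025) removed log-concavity from the first-order bound $\tilde O(dK\sqrt{L^*})$, but they need a simulator that generates free contexts. We know of no earlier polynomial-time data-dependent bound in this model that uses only the contexts seen during play.

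**Table 1.** Leading terms for polynomial-time algorithms, without logarithms. Here $\lambda_{\min}$ is the least eigenvalue of the context covariance.

| reference | stochastic | adversarial | context distribution |
|---|---|---|---|
| Olkhovskaya et al. (2023) | – | $K\sqrt{d\Lambda^*}$, $K\sqrt{dL^*}$ | known, log-concave |
| Kuroki et al., Thm. 1, Cor. 1 | $(dK)^2/\Delta_{\min}$ | $dK\sqrt{\Lambda^*}$, $dK\sqrt{L^*}$ | known covariances, log-concave |
| Kuroki et al., Thm. 2 | $K(d+\lambda_{\min}^{-1})/\Delta_{\min}$ | $\sqrt{K(d+\lambda_{\min}^{-1})T}$ | simulator |
| van Erven et al. (2025) | – | $dK\sqrt{L^*}$ | simulator |
| Liu et al. (2023) | – | $(dK)^2\sqrt T$ | unknown |
| van Erven et al. (2025) | – | $(dK)^{3/2}\sqrt T$ | unknown |
| **Theorem 1, Corollary 1** | $dK/\Delta_{\min}$ | $\sqrt{dK\Lambda^*}$, $\sqrt{dKL^*}$ | **unknown** |

**Contributions.** We prove the bounds in the last row of Table 1, with $\sqrt C$ dependence on the corruption (Theorem 1 and Corollary 1). With a learned predictor, the gap-dependent term also scales with the noise variance. Appendix A gives matching lower bounds. The price of not knowing the distribution is an additive term $\tilde O((dK)^9)$, which is larger than the additive term of Kuroki et al.

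**Techniques.** We run follow-the-regularized-leader (FTRL) in each context, with a temperature that depends on the action's feature vector. This makes the cost of each update proportional to the observed squared error.

Estimating covariances from past contexts creates a bias that would cost extra powers of $dK$. We remove most of it with held-out contexts at the end of each window of rounds. This works only if the policy moves little within a window and the windows are few. A direct count of the movement, however, depends on $T$ and not on $\Lambda^*$.

The main idea is to make movement pay for itself. Inside a window the learner reacts to losses twice as strongly as FTRL would. By concavity of the potential, every window in which the policy moves then earns negative regret. Polynomially many such windows pay for a complete restart.

**Related work.** We build on the following ideas.

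- The context-by-context analysis is from Neu and Olkhovskaya (2020), and optimistic predictions are from Rakhlin and Sridharan (2013).
- The weighted entropy is from Bubeck et al. (2017), and our weights resemble $\ell_1$ Lewis weights (Cohen and Peng, 2015). Controlling a growing matrix through its determinant follows the bonus constructions of Zimmert and Lattimore (2022) and Liu et al. (2024).
- Liu et al. (2023) reuse past contexts through uniform convergence. Schneider and Zimmert (2023) use epochs and fresh contexts to decouple estimation from play. Our correction is a one-step debiasing with sample splitting, as in Chernozhukov et al. (2018).
- Negative regret is used to pay for other costs by Agarwal et al. (2017) and Dann et al. (2023).
- The stochastic analysis uses self-bounding (Wei and Luo, 2018; Zimmert and Seldin, 2021), with a temperature rule in the spirit of Ito et al. (2022).

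Kato and Ito (2025) obtain a single factor $\ln T$ in the stochastic regime, for finitely many contexts and known covariances. Zhang (2026) gives sharp first-order BoBW bounds without contexts.

## 2 PROBLEM STATEMENT

The learner knows the horizon $T$ and a feature map $\phi:\mathcal X\times[K]\to\mathbb R^D$ with $\|\phi\|_2\le1$. It also knows a compact convex set $\Theta\ni0$ whose elements satisfy $\|\theta\|_2\le\sqrt D$ and $|\langle\phi(x,a),\theta\rangle|\le1$. The model of Kuroki et al. is the case $\phi(x,a)=e_a\otimes x$, with $\Theta$ a product of $K$ unit balls and $D=dK$.

In round $t$:

- the learner has a predictor $m_t\in\Theta$;
- it observes an independent context $X_t\sim\mathcal D$ and chooses $A_t\in[K]$;
- it incurs and observes $\ell_t(X_t,A_t)\in[-1,1]$.

**Assumptions.** Nothing is assumed about $\mathcal D$. The random functions $\ell_t$ are independent of one another and of the contexts. The algorithm uses $O(\ln T)$ deterministic epochs, and $m_t$ may be any function of $t$ and of the earlier observations in the current epoch. This includes every predictor sequence fixed in advance.

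**Adversarial regime.** Here $\mathbb E\ell_t(x,a)=\langle\phi(x,a),\theta_t\rangle$, where an oblivious adversary chooses $\theta_t\in\Theta$.

**Corrupted stochastic regime.** In addition, some $\theta\in\Theta$ satisfies $\sum_t\sup_{x,a}|\langle\phi(x,a),\theta_t-\theta\rangle|\le C$. Under $\theta$, almost every context $x$ has an action $\pi_\theta(x)$ that beats all others by at least $\Delta_{\min}>0$. The stochastic regime is the case $C=0$.

Write $Z_t=\phi(X_t,A_t)$ and $\xi_t=\ell_t(X_t,A_t)-\langle Z_t,m_t\rangle$. With $\pi$ ranging over maps $\mathcal X\to[K]$, define
$$L^*=\min_\pi\mathbb E\sum_t\ell_t(X_t,\pi(X_t)),\qquad R_T=\mathbb E\sum_t\ell_t(X_t,A_t)-L^*,$$
$$\Lambda^*=\mathbb E\sum_t\xi_t^2,\qquad \bar\Lambda=\min_{m\in\Theta}\mathbb E\sum_t\big(\ell_t(X_t,A_t)-\langle Z_t,m\rangle\big)^2 .$$

**Additional notation.** Let $N=N_0DKT$ and $\iota=\ln N$, where $N_0$ is a large universal constant. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend on $N_0$. Hence a term $O(1/\iota)$ can be made smaller than any fixed constant. For matrices, $\lesssim$ refers to the semidefinite order, and $\|u\|_B^2=u^\top Bu$. "With high probability" (w.h.p.) means with probability at least $1-N^{-c}$, for a universal $c$ as large as needed.

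## 3 FOLLOW-THE-REGULARIZED-LEADER

For $\alpha\ge1$ and $B\succeq I$, the *temperature* of a feature vector $z$ is
$$\beta(z)=\sqrt{\alpha^2+\|z\|_B^2}.$$
Let $P$ denote expectation over $X\sim\mathcal D$. For a randomized policy $p$, abbreviate $p_a=p(a|X)$, $z_a=\phi(X,a)$ and $\beta_a=\beta(z_a)$. With $h(r)=r(1-\ln r)$, define
$$\Psi_y(p)=\alpha+P\sum_a\big[p_a\langle z_a,y\rangle-\beta_ah(p_a)\big],\qquad \Phi(y)=\min_p\Psi_y(p).$$
The minimizer is
$$p^y(a|x)=\exp\left(\frac{v(x)-\langle\phi(x,a),y\rangle}{\beta(\phi(x,a))}\right),\tag{1}$$
where the scalar $v(x)$ makes the probabilities sum to one. This policy does not depend on $\mathcal D$. We also use
$$\mu(p)=P\sum_ap_az_a,\qquad H(p)=P\sum_a\frac{p_az_az_a^\top}{\beta_a},\qquad \varepsilon(p)=P\big[1-\max_ap_a\big],$$
and the weighted Hellinger distance
$$\mathsf d^2(p,q)=P\sum_a\beta_a(\sqrt{p_a}-\sqrt{q_a})^2 .$$

The next two lemmas hold for every context distribution, including empirical ones. They are proved in Appendix B.

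**Lemma 1.**

(i) $\Phi(y)\le\langle\mu(\pi),y\rangle$ for every deterministic policy $\pi$.

(ii) $\Psi_y(q)-\Phi(y)\ge\mathsf d^2(q,p^y)$ for every policy $q$.

(iii) If $|\langle z,u\rangle|\le\beta(z)$ for all features $z$, then
$$\mathsf d^2(p^y,p^{y+u})\le\Phi(y)+\langle\mu(p^y),u\rangle-\Phi(y+u)\le\|u\|^2_{H(p^y)}.$$

**Lemma 2.** For policies $p,q$ and $u\in\mathbb R^D$,
$$H(q)\preceq2H(p)+2\mathsf d^2(p,q)B^{-1},\qquad \varepsilon(q)\le2\varepsilon(p)+2\mathsf d^2(p,q)/\alpha,$$
$$|\langle\mu(p)-\mu(q),u\rangle|\le\sqrt2\,\mathsf d(p,q)\,\|u\|_{H(p)+H(q)}.$$

## 4 DATA-DEPENDENT BOUNDS FOR UNKNOWN $\mathcal D$

**Proposed method.** Let $\eta_0=D^{-8}\iota^{-13}$. The learner plays arbitrarily for $2\lceil1/\eta_0\rceil$ rounds and then proceeds in epochs. An epoch that starts after $t_0$ rounds lasts $n=\lfloor t_0/2\rfloor$ rounds, or until round $T$. It keeps only $2n$ earlier contexts, split in advance into two halves.

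- The *pool* is used throughout the epoch. Its empirical mean is $\hat P$, and $\hat H,\hat\varepsilon,\hat{\mathsf d}$ are defined with $\hat P$ in place of $P$.
- The *reserve* is opened gradually, and each of its contexts is used once.

The parameters are
$$\gamma=\frac1{10\iota},\quad W=\lceil D^2\iota^4\rceil,\quad Q=D^7\iota^{11},\quad \rho=\frac{D^2\iota}n,\quad \nu=\frac{D^3\iota^3}n .$$
Two more depend on the current learning rate $\eta$:
$$\tau=\frac1{D\iota\eta},\qquad\lambda=D\iota\eta\nu^2 .$$

**Algorithm 1 (one epoch).** Start with $\eta=\eta_0$. The epoch consists of *phases*. A phase starts from $Y=0$, $\alpha=1$, $B=I$ and consists of $W$ *windows*. Each window has three steps.

1. *Calibrate.* Apply the following updates until neither applies, recomputing $p^Y$ after each one.
   - $B$-step: if some $u$ has $u^\top B^{-1}u=1$ and $u^\top(\hat H(p^Y)+\lambda I)u<1/\eta$, set $B\leftarrow B+\gamma uu^\top$.
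   - $\alpha$-step: if $\alpha(\hat\varepsilon(p^Y)+D\nu)<D/\eta$, set $\alpha\leftarrow(1+\gamma)\alpha$.

   Then put $p^\circ=p^Y$, $G=\hat H(p^\circ)+\lambda I$ and $U=0$.

2. *Play.* In round $t$, the $k$-th round of the window, draw $A_t$ from $p_t=p^{Y+2U+2m_t}$. Compute
$$G_t=\hat H(p_t)+\lambda I,\quad g_t=\frac{G_t^{-1}Z_t\xi_t}{\beta(Z_t)},\quad \hat\theta_t=m_t+g_t,\quad s_t=\|g_t\|_{G_t}^2,$$
and set $U\leftarrow U+\hat\theta_t$. Continue until one of the following holds:
   - (M) $\hat{\mathsf d}^2(p^{Y+2U},p^\circ)\ge\tau$;
   - (S) the sum of $s_t$ over the window is at least $\tau/\iota^3$;
   - (L) $k=\lfloor1/\rho\rfloor$, or the epoch is over.

3. *Correct.* Let $\bar k$ be the length of the window, and let $\tilde P$ be the mean over the next $\bar k$ reserve contexts. For the $k$-th round $t$ of the window, define
$$\chi_t(z)=\frac{k}{k+Q\|z\|_{G^{-1}}^2/\beta(z)},\qquad C_t(X)=\sum_ap_{t,a}\,\chi_t(z_a)\frac{z_az_a^\top}{\beta_a}.$$
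With the sum taken over the window, set
$$F(x)=\sum_tG_t^{-1}C_t(x)g_t,\qquad c=\hat PF-\tilde PF,\qquad Y\leftarrow Y+U+c .$$

After a phase, halve $\eta$ if the sum of $s_t$ over that phase is at least $D/(4\eta)$.

**Theoretical results.** Put $\kappa_1=D\iota^5$ and $\kappa_2=D^9\iota^{16}$.

**Theorem 1.** For every context distribution, the algorithm satisfies
$$R_T\lesssim\sqrt{\kappa_1\Lambda^*}+\kappa_2$$
in the adversarial regime, and
$$R_T\lesssim\frac{\kappa_1}{\Delta_{\min}}+\sqrt{\frac{\kappa_1C}{\Delta_{\min}}}+\kappa_2$$
in the corrupted stochastic regime. It uses $\mathrm{poly}(D,K,T)$ arithmetic operations, symmetric eigenvalue computations and solutions of the scalar equation for $v(x)$.

As in Ito et al. (2020) and Kuroki et al., the predictor can be learned by online regression. We use an online Newton step (Hazan et al., 2007). Start each epoch with $m_t=0$, and let $S_t=I/D+\sum_{s\le t}Z_sZ_s^\top$, with the sum over the epoch. Set
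$$m_{t+1}=\arg\min_{m\in\Theta}\|m-m_t-S_t^{-1}Z_t\xi_t\|_{S_t}.\tag{2}$$

**Corollary 1.** With the predictor (2), $R_T\lesssim\sqrt{\kappa_1\bar\Lambda}+\kappa_2$. If the losses lie in $[0,1]$, then also $R_T\lesssim\sqrt{\kappa_1L^*}+\kappa_2$. In the corrupted stochastic regime with $\operatorname{Var}\ell_t(x,a)\le\sigma^2\le1$,
$$R_T\lesssim\frac{\kappa_1\sigma^2}{\Delta_{\min}}+\sqrt{\kappa_1C\Big(1+\frac{\sigma^2}{\Delta_{\min}}\Big)}+\kappa_2 .$$

The algorithm is given none of $\Lambda^*,\bar\Lambda,L^*,\Delta_{\min},C,\sigma$.

**Regret analysis.** Fix an epoch and a deterministic comparator $\pi$. Let $\mathbb E_t$ condition on the pool, the opened part of the reserve and the earlier rounds of the epoch. By the assumptions of Section 2, the unopened reserve is independent of all of these. Lemmas 3–7 are proved in Appendix C.

**Lemma 3 (deterministic properties).** We have $\eta\gtrsim1/n$ and $\beta(z)\lesssim1/(\eta\nu)$. A phase has $O(D\iota^2)$ $B$-steps and $O(\iota^2)$ $\alpha$-steps. In every round,
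$$G\succeq B^{-1}/\eta,\qquad\hat{\mathsf d}^2(p_t,p^\circ)\le4\tau,\qquad G/4\preceq G_t\preceq3G,\qquad s_t\le16\eta .$$
All vectors and matrices computed have norm $N^{O(1)}$.

In particular, for every feature $z$ and every $u$,
$$|\langle z,u\rangle|\le\sqrt\eta\,\beta(z)\|u\|_G .\tag{3}$$

Write $\mu_t=\mu(p_t)$, $\mu^\circ=\mu(p^\circ)$, $H_t=H(p_t)$ and $\delta_t=\theta_t-m_t$. Define
$$e_t=(G_t-H_t)\delta_t,\qquad E_t=(\hat P-P)C_t .$$
Then $\mathbb E_tg_t=\delta_t-G_t^{-1}e_t$, so $\theta_t=\mathbb E_t\hat\theta_t+G_t^{-1}e_t$. Just before step 3, the conditional mean of $c$ is $\sum_tG_t^{-1}E_tg_t$. The bias that remains in a window after the correction is therefore
$$b=\sum_t\Big[G_t^{-1}(e_t-E_t\delta_t)+G_t^{-1}E_tG_t^{-1}e_t\Big].$$
Since $\mu^\circ$ is fixed when the window starts, the tower rule shows that the regret of the epoch against $\pi$ equals $\mathbb E\sum_w\mathcal R_w$. Here, for a window $w$,
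$$\mathcal R_w=\sum_t\langle\mu_t-\mu(\pi),\hat\theta_t\rangle+\langle\mu^\circ-\mu(\pi),c+b\rangle+\sum_t\langle\mu_t-\mu^\circ,G_t^{-1}e_t\rangle.\tag{4}$$
Always $|\sum_w\mathcal R_w|\le N^{O(1)}$, so it suffices to bound this sum w.h.p. The next four lemmas hold w.h.p., simultaneously for all windows and phases.

**Lemma 4 (calibration).** A $B$-step lowers $\Phi(Y)$ by at most $O(1/\eta)$. It moves $p^Y$ by at most $O(1/\eta)$ in $\mathsf d^2$, measured with the temperatures before the step. For an $\alpha$-step, both bounds are $O(D/\eta)$.

**Lemma 5 (estimation).** In every window, $H(p^\circ)\lesssim G$, $H_t\lesssim G$ and $\mathsf d^2(p_t,p^\circ)\lesssim\tau$. Moreover,
$$\sum_t\|e_t\|_{G^{-1}}\lesssim\sqrt{\tau/\iota^3},\qquad\|c\|_G^2\lesssim\tau/\iota,\qquad\|b\|_G\lesssim\sqrt{\rho\bar k\,\eta DQ}+\rho\bar k\sqrt{\tau/Q}.$$

The *gain* of a window is
$$\Gamma_w=\Phi(Y+U+c)-\tfrac12\Phi(Y+2U)-\tfrac12\Phi(Y+2c),$$
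where $Y$ is taken at the start of the window and $U$ at its end. It is nonnegative because $\Phi$ is concave.

**Lemma 6 (one window).** We have
$$\sum_t\langle\mu_t,\hat\theta_t\rangle+\langle\mu^\circ,c\rangle\le\Phi(Y+U+c)-\Phi(Y)-\Gamma_w+O(\tau/\iota),$$
and $\mathsf d^2(p^{Y+U+c},p^\circ)\lesssim\Gamma_w+\tau$. If (M) holds at the end of the window, then $\Gamma_w\ge\tau/16$.

**Lemma 7 (one phase).** In every phase, complete or not,
$$\sum_w\mathcal R_w\le O(W\tau/\iota)-\tfrac12\sum_w\Gamma_w .$$

**Proof of Theorem 1.** Consider a complete phase after which $\eta$ is not halved. Since $W\tau/\iota^3\ge D/\eta$, fewer than $W/4$ of its windows satisfy (S). At most $2\rho n+1\le W/4$ satisfy (L). So at least $W/2$ satisfy (M), and $\sum_w\Gamma_w\ge W\tau/32$. By Lemma 7, this phase contributes at most zero.

Every other phase either halves $\eta$ or is the last phase of the epoch. It contributes $O(W\tau/\iota)=O(D\iota^2/\eta)$, and these terms grow geometrically.

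Let $\eta_t$ be the rate in round $t$. A phase that halves $\eta$ has $\sum_ts_t/\eta_t\ge D/(4\eta^2)$. The epoch therefore contributes at most a constant times
$$D\iota^2/\eta_0+\iota^2\Big(D\sum_ts_t/\eta_t\Big)^{1/2}.$$
Let $V$ be the sum of $s_t/\eta_t$ over all $O(\iota)$ epochs. The initial rounds cost $O(1/\eta_0)$, so the Cauchy–Schwarz and Jensen inequalities give
$$R_T\lesssim\sqrt{\kappa_1\mathbb EV}+\kappa_2.\tag{5}$$
We have $s_t=\xi_t^2\|Z_t/\beta(Z_t)\|^2_{G_t^{-1}}\le4\eta_t\xi_t^2$. Hence $\mathbb EV\le4\Lambda^*$, which proves the first bound.

For the second bound, calibration and Lemmas 2 and 3 give
$$D/\alpha\le\eta\big(\hat\varepsilon(p^\circ)+D\nu\big)\le\eta\big(2\hat\varepsilon(p_t)+D\nu\big)+8\eta\tau/\alpha .$$
The last term is at most $D/(2\alpha)$. On the high-probability pool event of Lemma 8 below, $H_t\lesssim G$ and $\hat\varepsilon(p_t)\lesssim\varepsilon(p_t)+\rho$. On that event,
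$$\mathbb E_t\|Z_t/\beta(Z_t)\|^2_{G_t^{-1}}\le\frac{\operatorname{tr}(G_t^{-1}H_t)}\alpha\lesssim\frac D\alpha\lesssim\eta\big(\varepsilon(p_t)+D\nu\big).\tag{6}$$

Let $M=\sum_t\Pr(A_t\ne\pi_\theta(X_t))$. Then $\mathbb E\sum_t\varepsilon(p_t)\le M$, so $\mathbb EV\lesssim M+D^4\iota^4$. Comparison with $\pi_\theta$ gives $R_T\ge\Delta_{\min}M-2C$. Thus (5) yields
$$R_T\lesssim\sqrt{\kappa_1(R_T+2C)/\Delta_{\min}}+\kappa_2 .$$
Solving for $R_T$ proves the second bound.

Finally, Lemma 3 bounds the number of calibration steps. Each test or round evaluates (1) on $O(n)$ contexts and performs $D\times D$ matrix operations, which gives the stated running time. ∎

## 5 CONCLUSIONS

One efficient algorithm attains the optimal first-order, second-order and gap-dependent leading terms, up to logarithms, with no information about the context distribution. The additive term $\tilde O(D^9)$ and the logarithmic factors are probably not tight. The proof also needs the losses and predictors to be independent of the reserve, so adaptive adversaries remain open.

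## A LOWER BOUND

The following is the standard construction from independent bandit problems. We include it to check the norm constraints.

**Proposition 1.** Let $d,K\ge2$, let $L$ be an integer with $d^2K\le L\le T$, and put $\Delta=\sqrt{(d-1)K/(32L)}$. For every algorithm there is a stochastic $K$-armed instance, with Bernoulli losses and gap $\Delta$, on which the regret of the first $L$ rounds is at least $L\Delta/4$.

This quantity is of order $dK/\Delta$, and also of order $\sqrt{dKL}$. Setting all later losses to zero gives an adversarial instance with $L^*,\bar\Lambda\le L$.

*Proof.* Let $e_0,\dots,e_{d-1}$ be the standard basis. Draw contexts uniformly from $x_i=(e_0+e_i)/\sqrt2$, $1\le i<d$. Choose $a_1,\dots,a_{d-1}$ independently and uniformly from $[K]$. Give arm $a$ the vector $e_0/\sqrt2-\sqrt2\Delta\sum_{i:a_i=a}e_i$. It has norm at most one, and its mean loss at $x_i$ is $\frac12-\Delta\mathbf 1\{a=a_i\}$.

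Fix $i$ and the other $a_j$, and compare with the instance in which $x_i$ has no good arm. Averaged over $a_i$, the relative entropy from that instance over $L$ rounds is at most $4\Delta^2L/((d-1)K)=1/8$. By Pinsker's inequality, in each of these rounds the learner chooses $a_i$ at $x_i$ with average probability at most $1/K+1/4\le3/4$. ∎

## B USEFUL LEMMAS

### B.1 Analysis of FTRL

*Proof of Lemma 1.* Part (i) follows from $h(0)=0$, $h(1)=1$ and $\beta\ge\alpha$.

For $p=p^y$, formula (1) gives
$$\Psi_y(q)-\Phi(y)=P\sum_a\beta_a\big[q_a\ln(q_a/p_a)-q_a+p_a\big].$$
Part (ii) follows because $\ln(q/p)\ge2(1-\sqrt{p/q})$.

The first inequality of (iii) is (ii) at $y+u$ with $q=p^y$. For the second, put $u_a=\langle z_a,u\rangle$. Add $P\sum_aq_au_a$ to the display and minimize over all $q_a\ge0$. This gives
$$\Phi(y+u)-\Phi(y)\ge P\sum_a\beta_ap_a(1-e^{-u_a/\beta_a})\ge P\sum_ap_a(u_a-u_a^2/\beta_a).\qquad∎$$

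*Proof of Lemma 2.* We have $q_a\le2p_a+2(\sqrt{p_a}-\sqrt{q_a})^2$. Together with $\langle z,u\rangle^2/\beta(z)\le\beta(z)\|u\|^2_{B^{-1}}$, this proves the first claim. For the second, sum the same inequality over all actions except a maximizer of $p_a$, and use $\beta\ge\alpha$. For the third, write $p_a-q_a=(\sqrt{p_a}-\sqrt{q_a})(\sqrt{p_a}+\sqrt{q_a})$ and apply Cauchy–Schwarz. ∎

### B.2 Concentration

We use two standard inequalities, for $x\ge1$.

**(C1)** (Pinelis, 1994, Theorem 3.4, applied to a stopped martingale.) Consider a martingale in a separable Hilbert space, started at zero, with increments of norm at most $a$. Except with probability $2e^{-x}$, either the sum of the conditional second moments of its increments exceeds $v$, or its norm is $O(\sqrt{vx}+ax)$ throughout.

**(C2)** For adapted $a_t\in[0,1]$, we have $\sum_t\mathbb E_ta_t\le2\sum_ta_t+2x$ except with probability $e^{-x}$. This follows from $e^{-a}\le1-a/2$ on $[0,1]$ and Markov's inequality.

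**Lemma 8 (pool event).** Consider the following functions of $X$:
$$\sum_ap_a^y\,\omega(z_a)\frac{\langle u,z_a\rangle\langle u',z_a\rangle}{\beta_a},\qquad1-\max_ap^y_a,\qquad\sum_a\beta_a\Big(\sqrt{p_a^y}-\sqrt{p_a^{y'}}\Big)^2 .$$
Here $\omega\in\{1,\chi,1-\chi\}$, with $\chi$ of the form in step 3. The parameters $y,y',u,u',\alpha,B,G,k$ have size $N^{O(1)}$, and $G\succeq N^{-4}I$. W.h.p., all these functions $f$ satisfy
$$|(\hat P-P)f|\lesssim\sqrt{\rho Pf^2}+\rho\|f\|_\infty+N^{-10}.\tag{7}$$

*Proof.* Changing the parameters by $\zeta\le1$ changes the objective in each context by at most $N^{O(1)}\zeta$, uniformly on the simplex. That objective is $1$-strongly convex in $\ell_1$ because $\beta\ge1$. Hence its minimizer moves by at most $N^{O(1)}\sqrt\zeta$ in $\ell_1$, and each $f$ changes by at most $N^{O(1)}\zeta^{1/4}$ in supremum norm.

There are $O(D^2)$ parameters. For any fixed $c'$, the class therefore has an $N^{-c'}$-net of size $N^{O(D^2)}$. Apply Bernstein's inequality on this net, and recall that $\rho=D^2\iota/n$. ∎

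For $f\ge0$, (7) implies that each of $Pf$ and $\hat Pf$ is at most twice the other plus $O(\rho\|f\|_\infty+N^{-10})$. By Lemma 3, $\rho\beta(z)\lesssim\tau/\iota\le1/\eta$. Also, $\langle u,z\rangle^2/\beta(z)\le\beta(z)$ when $\|u\|_{B^{-1}}=1$. So on the pool event, all policies that arise satisfy
$$H\preceq2\hat H+O(1/\eta)B^{-1},\qquad\varepsilon\le2\hat\varepsilon+O(\rho),\qquad\mathsf d^2\le2\hat{\mathsf d}^2+O(\tau/\iota).\tag{8}$$
The same inequalities hold with the hatted and unhatted quantities exchanged.

## C PROOFS FOR THE DATA-DEPENDENT BOUNDS

### C.1 Proof of Lemma 3

We argue by induction over phases. Initially $\eta=\eta_0\ge1/n$. Suppose that $\eta\gtrsim1/n$ in the current phase.

The test for an $\alpha$-step ensures $\alpha\le2/(\eta\nu)$, so there are $O(\iota/\gamma)$ such steps. A $B$-step multiplies $\det B$ by $1+\gamma$, and its vector satisfies $\|u\|_2^2\le1/(\eta\lambda)$. After $j$ such steps, put $x=\operatorname{tr}B/D$. Since $\det B\le x^D$,
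$$j\gamma\le2D\ln x,\qquad x\le1+\frac{j\gamma}{D\eta\lambda}\le1+\frac{2\ln x}{\eta\lambda}.$$
Hence $\ln x\lesssim\iota$, $j\lesssim D\iota^2$ and $\operatorname{tr}B\lesssim D\iota/(\eta\lambda)=(\eta\nu)^{-2}$. This proves the bound on $\beta$ and shows that calibration terminates.

After calibration, $G\succeq B^{-1}/\eta$. Also $\alpha\ge D/(2\eta)$, because $D\nu\le1$. Before each round, (M) does not hold. By Lemma 1(iii), adding $2m_t$ moves the policy by at most $4/\alpha\le\tau$ in $\hat{\mathsf d}^2$. Thus $\hat{\mathsf d}^2(p_t,p^\circ)\le4\tau$.

Since $8\tau B^{-1}\preceq8\tau\eta G\preceq G/2$, Lemma 2 gives $G/4\preceq G_t\preceq3G$. Consequently $s_t\le4\eta\xi_t^2\le16\eta$. Halving $\eta$ then requires $16n\eta\ge D/(4\eta)$, so the new rate is $\gtrsim n^{-1/2}$. This completes the induction.

The polynomial norm bounds follow from $\lambda\gtrsim N^{-3}$ and $\|C_t(x)\|\le1$. ∎

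In Sections C.2–C.5 we condition on a pool for which (7) holds.

### C.2 Proof of Lemma 4

Primes denote values after the step. Both kinds of step satisfy $\beta\le\beta'\le(1+\gamma)\beta$. The numerators in (1) are nonpositive, so raising the temperatures at fixed $v(x)$ raises every weight. Hence $v'(x)\le v(x)$, and
$$p'_a\le p_a^{1/(1+\gamma)}\le e\max\{p_a,N^{-10}\}.$$
Since $h(r)\le(1+1/\gamma)\max\{r,N^{-10}\}$ on $[0,1]$, it follows that
$$\gamma h(p'_a)\le3(p_a+N^{-10}).\tag{9}$$

By the optimality of $p$ and $p'$, and by Lemma 1(ii),
$$\Phi(Y)-\Phi'(Y)\le P\sum_a(\beta'_a-\beta_a)h(p'_a)-(\alpha'-\alpha),$$
$$\mathsf d^2(p,p')\le P\sum_a(\beta'_a-\beta_a)\big(h(p'_a)-h(p_a)\big).$$

In a $B$-step, $\beta'_a-\beta_a\le\gamma\langle u,z_a\rangle^2/(2\beta_a)$. By (9), both right-hand sides are at most $\frac32\big(u^\top H(p)u+KN^{-10}\sup\beta\big)$. This is $O(1/\eta)$ by (8) and the test for the step.

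In an $\alpha$-step, $0\le\beta'_a-\beta_a\le\gamma\alpha=\alpha'-\alpha$. Let $a^\circ$ maximize $p_a$. Using $r\le h(r)\le1$, both right-hand sides are at most
$$\gamma\alpha P\Big[\sum_{a\ne a^\circ}h(p'_a)+1-p_{a^\circ}\Big]\lesssim\alpha\big(\varepsilon(p)+KN^{-10}\big)\lesssim\alpha\big(\hat\varepsilon(p)+D\nu\big)<D/\eta .\qquad∎$$

### C.3 Proof of Lemma 5

The bounds on $H(p^\circ)$, $H_t$ and $\mathsf d^2(p_t,p^\circ)$ follow from (8) and Lemma 3. Each probabilistic step below is applied to a fixed starting round and a fixed length $\bar k$, with terms set to zero once the window has ended. A union bound covers the at most $n^2$ choices.

Let $\bar s_t=\mathbb E_ts_t$. We have $\rho\bar k\le1$, and $\eta\le\eta_0$ implies $D^4\iota^5\eta\le\tau/\iota^3$. Rule (S), the bound $s_t\le16\eta$ and (C2) give, w.h.p.,
$$\sum_ts_t+\sum_t\bar s_t\lesssim\tau/\iota^3.\tag{10}$$

**Pool errors.** Apply (7) to the first function of Lemma 8, with $\|u\|_G=1$ and $u'=\delta_t$. By (3), $\|f\|_\infty\le2\sqrt\eta$. By Jensen's inequality, $Pf^2\lesssim\bar s_t$. When $\omega=1-\chi_t$, we also have
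$$Pf^2\le4\eta P\sum_ap_{t,a}\big(1-\chi_t(z_a)\big)\le\frac{4\eta Q}k\operatorname{tr}(G^{-1}H_t)\lesssim\frac{\eta DQ}k .$$
The ridge term satisfies $\|\lambda\delta_t\|_{G^{-1}}\le2\sqrt{\lambda D}=2\rho\sqrt{D^4\iota^5\eta}$. Taking suprema over $u$ gives
$$\|e_t\|_{G^{-1}}+\|E_t\delta_t\|_{G^{-1}}\lesssim\sqrt{\rho\bar s_t}+\rho\sqrt{D^4\iota^5\eta},$$
$$\|e_t-E_t\delta_t\|_{G^{-1}}\lesssim\sqrt{\rho\eta DQ/k}.$$
In the second line the terms linear in $\rho$ are absorbed, since $\rho k\le1$ and $D^4\iota^5\le DQ$. Summing the first line with (10) gives
$$\sum_t\big(\|e_t\|_{G^{-1}}+\|E_t\delta_t\|_{G^{-1}}\big)\lesssim\sqrt{\rho\bar k\,\tau/\iota^3}.\tag{11}$$

The definition of $\chi_t$ gives $0\preceq C_t(x)\preceq(k/Q)G$, and $PC_t\preceq H_t\lesssim G$. So (7) with $u=u'$ yields
$$\|G^{-1/2}E_tG^{-1/2}\|\lesssim\sqrt{\rho k/Q}.\tag{12}$$
Therefore
$$\|b\|_G\lesssim\sum_{k\le\bar k}\sqrt{\rho\eta DQ/k}+\sqrt{\rho\bar k/Q}\sum_t\|e_t\|_{G^{-1}}.$$
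Together with (11), this proves the claims about $e_t$ and $b$.

**The correction.** Let $J_t$ be predictable linear maps into a Hilbert space, with $\|J_tu\|\le a\|u\|_G$. We have $g_t-\delta_t=(g_t-\mathbb E_tg_t)-G_t^{-1}e_t$. By (C1), (10) and (11), w.h.p.,
$$\Big\|\sum_tJ_tg_t\Big\|\le\sum_t\|J_t\delta_t\|+O(a\sqrt\tau/\iota).\tag{13}$$
We apply this three times, with $\mathbb R^D$ normed by $\|\cdot\|_G$.

*First,* take $J_t=G_t^{-1}E_t$. By (12), $a\lesssim1$. With (11), this gives $\|(\hat P-P)F\|_G\lesssim\sqrt\tau/\iota$.

*Second,* take $J_tu=G_t^{-1}C_t(\cdot)u$, with values in $L^2(\mathcal D;\mathbb R^D)$. Since $P\|C_tu\|_{G^{-1}}^2\le(k/Q)\|u\|_{H_t}^2$, we have $a\lesssim\sqrt{\bar k}$. Jensen's inequality gives $\|J_t\delta_t\|^2\lesssim\bar s_t$. Thus $P\|F\|_G^2\lesssim\bar k\tau/\iota^2$.

*Third,* fix $x$ and take $J_t=G_t^{-1}C_t(x)$. Now $a\lesssim\bar k/Q$ and $\|J_t\delta_t\|\lesssim\sqrt\eta$. Hence $\|F(x)\|_G\lesssim\bar k\sqrt\tau/\iota^2$ w.h.p.

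By Fubini's theorem and Markov's inequality, w.h.p. the third bound fails only on a set of $x$ of measure $N^{-c'}$, with $c'$ as large as needed. Replace $F$ by zero on that set. This changes $PF$ negligibly, because $\|F\|_G\le N^{O(1)}$. W.h.p. it leaves $\tilde PF$ unchanged.

The $\bar k$ new reserve contexts are independent of $F$. By (C1), w.h.p.,
$$\|(P-\tilde P)F\|_G\lesssim\sqrt{\frac\iota{\bar k}\cdot\frac{\bar k\tau}{\iota^2}}+\frac\iota{\bar k}\cdot\frac{\bar k\sqrt\tau}{\iota^2}\lesssim\sqrt{\tau/\iota}.$$
Adding the bound from the first application proves the claim about $c$. ∎

### C.4 Proof of Lemma 6

Let $y$ be the value of $Y+2U$ before round $t$. Since $p_t$ minimizes $\Psi_{y+2m_t}$,
$$\Phi(y+2m_t)\ge\Phi(y)+2\langle\mu_t,m_t\rangle .$$
By (3) and Lemma 3, Lemma 1(iii) applies to $u=2g_t$. As $H_t\lesssim G_t$,
$$\Phi(y+2\hat\theta_t)\ge\Phi(y+2m_t)+2\langle\mu_t,g_t\rangle-O(s_t).$$
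Summing over the window and using (10) gives
$$\sum_t\langle\mu_t,\hat\theta_t\rangle\le\tfrac12\big[\Phi(Y+2U)-\Phi(Y)\big]+O(\tau/\iota^3).$$

Next, $\eta\|c\|_G^2\lesssim1/\iota^2$, so Lemma 1(iii) also applies to $u=2c$ at $Y$. It gives
$$\langle\mu^\circ,c\rangle\le\tfrac12\big[\Phi(Y+2c)-\Phi(Y)\big]+O(\tau/\iota),\qquad\mathsf d^2(p^{Y+2c},p^\circ)\lesssim\tau/\iota.\tag{14}$$
Adding the two potential inequalities proves the first claim.

Let $p^+=p^{Y+U+c}$. Since $\Psi_y$ is affine in $y$,
$$\Phi(Y+U+c)=\tfrac12\Psi_{Y+2U}(p^+)+\tfrac12\Psi_{Y+2c}(p^+).$$
By Lemma 1(ii),
$$\Gamma_w\ge\tfrac12\mathsf d^2(p^+,p^{Y+2U})+\tfrac12\mathsf d^2(p^+,p^{Y+2c})\ge\tfrac14\mathsf d^2(p^{Y+2U},p^{Y+2c}).$$
The first inequality and (14) give $\mathsf d^2(p^+,p^\circ)\lesssim\Gamma_w+\tau$.

If (M) holds, then (8) gives $\mathsf d^2(p^{Y+2U},p^\circ)\ge\tau/2-O(\tau/\iota)$. By (14) and the triangle inequality, $\mathsf d^2(p^{Y+2U},p^{Y+2c})\ge\tau/4$. Hence $\Gamma_w\ge\tau/16$. ∎

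### C.5 Proof of Lemma 7

A subscript $w$ refers to window $w$, and a subscript $\mathrm f$ to the end of the phase. Note that $W\tau/\iota\ge D\iota^2/\eta$. The initial potential is at least $-O(\iota)$. By Lemmas 3 and 4, all calibration steps together lower the potential by at most $O(D\iota^2/\eta)$.

By Lemmas 2 and 5, the last sum in (4) is $O(\tau/\iota)$ in each window. Put $b_{\mathrm f}=\sum_wb_w$ and $\Gamma=\sum_w\Gamma_w$. Summing Lemma 6 gives
$$\sum_w\mathcal R_w\le\Phi_{\mathrm f}(Y_{\mathrm f})+\sum_w\langle\mu_w^\circ,b_w\rangle-\langle\mu(\pi),Y_{\mathrm f}+b_{\mathrm f}\rangle-\Gamma+O(W\tau/\iota).\tag{15}$$

**Size of the remaining bias.** Let $\zeta=\sqrt\eta\sum_w\|b_w\|_{G_w}$. There are at most $W$ windows, and $\sum_w\rho\bar k_w\le\rho n=D^2\iota$. By Lemma 5,
$$\zeta\lesssim\eta\sqrt{WD^3\iota Q}+D^2\iota\sqrt{\eta\tau/Q}\lesssim\eta D^6\iota^8+D^{-2}\iota^{-5}\lesssim\frac1{W\iota}.\tag{16}$$

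**Total movement.** Temperatures only increase during a phase. So every later move of $p^Y$ is no longer in the distance $\mathsf d_w$ than in the distance in force when it occurs. The calibration steps have total length $O(D\iota^2/\sqrt\eta)=O(W\sqrt\tau)$. By Lemma 6, the updates of $Y$ have total length $O(\sqrt{W\Gamma}+W\sqrt\tau)$. Thus, for every $w$,
$$\mathsf d_w^2(p_w^\circ,p_{\mathrm f})\lesssim\Omega,\qquad\text{where }\ \Omega=W(W\tau+\Gamma)\ge1/\eta .$$
Lemma 2 now gives $H_{\mathrm f}(p_{\mathrm f})\preceq H_w(p_{\mathrm f})\lesssim\eta\Omega G_w$. It follows that
$$\sum_w|\langle\mu_w^\circ-\mu(p_{\mathrm f}),b_w\rangle|\lesssim\Omega\zeta,\qquad\|b_{\mathrm f}\|^2_{H_{\mathrm f}(p_{\mathrm f})}\lesssim\Omega\zeta^2 .$$

**A final virtual update.** By (3) and (16), $|\langle z,b_{\mathrm f}\rangle|\le\zeta\beta_{\mathrm f}(z)\le\beta_{\mathrm f}(z)$. Parts (iii) and (i) of Lemma 1 give
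$$\Phi_{\mathrm f}(Y_{\mathrm f})+\langle\mu(p_{\mathrm f}),b_{\mathrm f}\rangle\le\langle\mu(\pi),Y_{\mathrm f}+b_{\mathrm f}\rangle+O(\Omega\zeta^2).$$
So the first three terms on the right of (15) sum to at most $O(\Omega\zeta)$, which is $O((W\tau+\Gamma)/\iota)$ by (16). The part $O(\Gamma/\iota)$ is at most $\Gamma/2$. ∎

### C.6 Proof of Corollary 1

Fix $m\in\Theta$. The projection in (2) does not increase the $S_t$-distance to $m$. Expanding the square gives
$$\xi_t^2-\big(\ell_t(X_t,A_t)-\langle Z_t,m\rangle\big)^2\le\|m_t-m\|^2_{S_{t-1}}-\|m_{t+1}-m\|^2_{S_t}+4\|Z_t\|^2_{S_t^{-1}}.$$
Also $\|Z_t\|^2_{S_t^{-1}}\le\ln(\det S_t/\det S_{t-1})$. Summing over all epochs, with the initial rounds treated as one more epoch, yields
$$\Lambda^*\le\mathbb E\sum_t\big(\ell_t(X_t,A_t)-\langle Z_t,m\rangle\big)^2+O(D\iota^2).\tag{17}$$
With Theorem 1, this proves the bound in terms of $\bar\Lambda$.

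For losses in $[0,1]$, take $m=0$. Then $\Lambda^*\le L^*+R_T+O(D\iota^2)$. Solving the first inequality of Theorem 1 for $R_T$ proves the bound in terms of $L^*$.

In the corrupted stochastic regime, take $m=\theta$ in (17) and cancel the noise variances on both sides. This gives
$$\mathbb E\sum_t\langle Z_t,\delta_t\rangle^2\le2C+O(D\iota^2).$$
Given the past and $(X_t,A_t)$, the mean of $\xi_t^2$ is at most $\sigma^2+\langle Z_t,\delta_t\rangle^2$. Apply (6) to the first part and $\|Z_t/\beta(Z_t)\|^2_{G_t^{-1}}\le4\eta_t$ to the second. We obtain
$$\mathbb EV\lesssim\sigma^2M+C+D^4\iota^4 .$$
Substitute this and $M\le(R_T+2C)/\Delta_{\min}$ into (5), and solve for $R_T$. ∎
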